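# Stability of Extreme Points in Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

A linear program with a random right-hand side has a random polytope as its feasible set. For the polytopes $X(z)=\{x\ge 0 \mid Ax\le z\}$ with a non-negative $m\times n$ matrix $A$, Kaňková [9] derives stability by treating each extreme point as a function of $z$. We ask how many continuous functions, each taking only extreme points as values, are needed to list the extreme points of $X(z)$ for all $z\ge0$. Let $V$ be the largest number of extreme points of a single $X(z)$.

We first show that no fixed power of $V$ suffices for all $A$. For every even $n$ there are matrices with arbitrarily large $m$ for which $V\le m^2$, while $m^{\Omega(\sqrt{n/\log n})}$ functions are needed. We then consider functions that are optimal solutions for fixed linear objectives. Their worst-case number has the exact order $V^{n/2}$ for fixed even $n$, and it can be exponential in $n$ while $V\le 16n^4$.

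In the last part we interpret the first bound for lists of stable decision rules.

## 1. INTRODUCTION

Stability of a stochastic program may concern its optimal value, its feasible set, or individual decisions. In [9, Lemma 4 and Corollary 1] the first two kinds are obtained for

$$X(z)=\{x\in E_n^+\mid Ax\le z\},\qquad z\in E_m^+, \tag{1}$$

where $A$ is non-negative and has no zero column. Here $E_n$ is Euclidean space and $E_n^+$ its non-negative orthant. The proof regards the extreme points of $X(z)$ as functions of $z$ and appeals to parametric linear programming.

The conclusions in [9] are not in doubt, since $X(z)$ is even Lipschitz in the Hausdorff distance [7]. But the argument suggests a stronger statement: that the extreme points can be numbered so that each of them is stable. We determine how far such a statement can go.

Let $V$ be the largest number of extreme points of a set (1). Let $T$ be the least number of continuous, extreme-point-valued functions that list all extreme points for every $z$. Let $K$ be the corresponding number when each function must maximize a fixed linear objective. Then $V\le T\le K$, and the statement above would say that $T=V$. For even $n$ we prove the following.

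1. There are matrices with arbitrarily large $m$ such that $V\le m^2$ and $T\ge m^{\frac18\sqrt{n/\lceil\log_2 n\rceil}}$. Letting $n$ grow gives examples with $\ln T\ge(\ln V)^{5/4-o(1)}$.
2. For every multiple $m\ge3n$ of $n$ there is a matrix with $V\le4n^3m$ and $K\ge(m/(2n))^{n/2}$. Up to a factor $2^{O(n)}$, no non-negative matrix of this size has a larger $K$.

We also prove that $K\le e^{3\sqrt V}$ for all $n\ge2$.

That a generic linear objective has a continuous piecewise linear solution goes back to Walkup and Wets [14]. Lower bounds in parametric linear programming, from Murty [11] to the recent paper [12], count the bases needed for one objective. They do not bound $T$ or $K$, because one function may pass through exponentially many bases.

The closest earlier work is in discrete geometry. Our continuous functions correspond to triangulations of the columns of $(A,I)$, or dually to the virtual chambers of [3]. Colouring the simplices of a point set so that overlapping ones get different colours is studied in the plane in [5], where only a constant factor is at stake.

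The number $K$ is the number of points needed to pierce all simplicial cones spanned by the constraint normals. The triangles of a planar point set can be pierced by linearly many points [10], which is the order of a largest triangulation. Higher dimensions are considered in [2]. It is also known that a dissection of a 3-polytope can have more simplices than any triangulation [4]. We know of no earlier examples in which $T$ or $K$ outgrows every power of $V$.

Three ideas are borrowed. Lemma 3 adapts Gusfield's halving argument for parametric shortest paths [6]. Lemma 4 uses the density increment method, which was applied to a related colouring problem in [8]. The first bound of Theorem 2 uses Seidel's observation [13].

## 2. AUXILIARY ASSERTIONS

Throughout we assume the condition

(i) $A$ is an $m\times n$ matrix with non-negative entries and without zero columns.

The sets (1) are then non-empty polytopes. We write $e_j$ for unit vectors and $\mathbf 1$ for a vector of ones. The constraints in (1) are

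$$\langle w_j,x\rangle\le z_j,\qquad j=1,\dots,m+n,$$

where $w_1,\dots,w_m$ are the rows of $A$, $w_{m+j}=-e_j$ and $z_{m+j}=0$. The vectors $w_j$ are called *normals*.

**Definition 1.** A *branch* is a continuous map $v:E_m^+\to E_n$ such that $v(z)$ is an extreme point of $X(z)$ for every $z$. Further,

- $V(A)$ is the maximal number of extreme points of $X(z)$, $z\in E_m^+$;
- $T(A)$ is the least number of branches whose values include all extreme points of $X(z)$ for every $z$;
- $K(A)$ is the least size of a set of vectors $c\in E_n$ such that each extreme point of each $X(z)$ is the unique maximizer of one of the functions $\langle c,\cdot\rangle$ on $X(z)$.

**Definition 2.** A *basis* is a set $\beta$ of $n$ indices with linearly independent normals. Let $x_\beta(z)$ solve $\langle w_j,x\rangle=z_j$, $j\in\beta$. Let $Z_\beta$ be the set of $z\in E_m$ for which $x_\beta(z)$ satisfies all other constraints strictly. Let $C_\beta$ be the set of combinations of the $w_j$, $j\in\beta$, with strictly positive coefficients.

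Both $Z_\beta$ and $C_\beta$ are open convex cones, and $Z_\beta\subset E_m^+$ by (i). The cone $Z_\beta$ is non-empty. Indeed, put $x_j=0$ if $m+j\in\beta$ and $x_j=1$ otherwise, and obtain $z$ from $Ax$ by adding $1$ in the rows outside $\beta$. Consequently the closure $\overline Z_\beta$ is exactly the set of $z$ for which $x_\beta(z)\in X(z)$.

**Lemma 1.** Let $\beta\ne\beta'$ be bases.

1. A branch that equals $x_\beta$ at one point of $Z_\beta$ equals $x_\beta$ on all of $\overline Z_\beta$. We then say that it *follows* $\beta$.
2. If $Z_\beta\cap Z_{\beta'}\neq\emptyset$, then no branch follows both $\beta$ and $\beta'$.
3. Suppose that $\beta,\beta'\subset\{1,\dots,m\}$ and that, for some $\eta\in E_n$, the number $\langle w_j,\eta\rangle$ is negative on $\beta\setminus\beta'$, zero on $\beta\cap\beta'$ and positive on $\beta'\setminus\beta$. Then $Z_\beta\cap Z_{\beta'}\neq\emptyset$.

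Proof. 1. The set $\{z\in Z_\beta\mid v(z)=x_\beta(z)\}$ is relatively closed. It is also open. Near any of its points, $v(z)$ satisfies the constraints outside $\beta$ strictly. An extreme point has at least $n$ active constraints, so $v(z)=x_\beta(z)$ there. Connectedness of $Z_\beta$ and continuity give the assertion.

2. At a common point of the two cones, $x_\beta$ and $x_{\beta'}$ have different active sets, so they are distinct.

3. Choose $x$ so that $x$ and $x'=x+\eta$ are strictly positive. Let $z$ be the coordinatewise maximum of $Ax$ and $Ax'$, increased by $1$ outside $\beta\cup\beta'$. The active set is then $\beta$ at $x$ and $\beta'$ at $x'$. □

**Lemma 2.** $T(A)$ is the least number of branches that together follow all bases. $K(A)$ is the least size of a set meeting all cones $C_\beta$. Moreover,

$$V(A)\le T(A)\le K(A)\le\binom{m+n}{n}.$$

Proof. The extreme points of $X(z)$ are the points $x_\beta(z)$ with $z\in\overline Z_\beta$. With Lemma 1 this gives the first assertion.

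If $c\in C_\beta$ and $z\in\overline Z_\beta$, then $x_\beta(z)$ is the unique maximizer of $\langle c,\cdot\rangle$. If $z\in Z_\beta$, it is the unique maximizer for no other $c$. This gives the second assertion.

Only $T\le K$ remains. The cones $C_\beta$ are open, so a smallest set meeting them all can be chosen outside every subspace spanned by fewer than $n$ normals. Let $c$ belong to this set and let $z\in E_m^+$. By duality and Carathéodory's theorem, $c$ is a positive combination of independent normals active at a maximizer. By the choice of $c$, these normals form a basis. Hence the finitely many closed cones $\overline Z_\beta$ with $c\in C_\beta$ cover $E_m^+$. The maximizer is unique, and it is linear in $z$ on each of these cones. It is therefore a branch following every $\beta$ with $c\in C_\beta$. □

The next lemma bounds $V(A)$ when the normals have few sums after one direction is disregarded.

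**Lemma 3.** Let $D=\lceil\log_2n\rceil$, and suppose that

$$w_j=\Theta\ell_j+h_jp,\qquad j=1,\dots,m+n, \tag{2}$$

for a linear map $\Theta$, a vector $p$, real numbers $h_j$ and vectors $\ell_j$, called *labels*. Suppose that, for each $0\le l<D$, the sums of $2^l$ labels (repetitions allowed) take at most $S$ values. Then

$$V(A)\le2(m+n)(2S)^D.$$

Proof. Fix $z$. For a sum $\sigma$ of $2^l$ labels and a real number $s$, put

$$f_l(\sigma,s)=\min\sum_{r=1}^{2^l}(z_{j_r}-sh_{j_r}),$$

where the minimum is over all sequences $(j_r)$ with label sum $\sigma$. As a function of $s$ it is concave and piecewise affine. Let $\rho_l(\sigma)$ be its number of pieces, and put $F_l=\sum_\sigma\rho_l(\sigma)$. Clearly $F_0\le m+n$. We have

$$f_{l+1}(\sigma,s)=\min_{\sigma'+\sigma''=\sigma}\big[f_l(\sigma',s)+f_l(\sigma'',s)\big].$$

The number of pieces of concave functions of one variable is subadditive under sums and under minima. Hence

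$$F_{l+1}\le\sum_{\sigma',\sigma''}\big[\rho_l(\sigma')+\rho_l(\sigma'')\big]\le2SF_l,$$

and $F_D\le(m+n)(2S)^D$.

Let $x$ be an extreme point of $X(z)$. Choose a sequence of $2^D$ active indices that contains a basis. Let $\sigma$ be its label sum, and let $s=\langle p,x\rangle$. By (2), every sequence with label sum $\sigma$ satisfies

$$\sum_r(z_{j_r}-sh_{j_r})=\langle\Theta\sigma,x\rangle+\sum_r\big(z_{j_r}-\langle w_{j_r},x\rangle\big).$$

Thus the minimizers defining $f_D(\sigma,s)$ are exactly the sequences with sum $\sigma$ whose members are all active at $x$.

The set of minimizers is constant on each open interval on which $f_D(\sigma,\cdot)$ is affine. Hence $\sigma$, together with the open piece or breakpoint containing $s$, determines this set. It then determines $x$, because one of the minimizers contains a basis. There are at most $2F_D$ such data. □

## 3. CONTINUOUS BRANCHES OF EXTREME POINTS

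We now state the main result.

**Theorem 1.** Let $n\ge2$ be even, and let $g\ge2n^2$ be an integer. Put

$$D=\lceil\log_2n\rceil,\qquad L=4nD,\qquad N=L^g,\qquad m=nN^{2D+1}.$$

There is an $m\times n$ matrix $A$ with positive integer entries such that

$$V(A)\le m^2,\qquad T(A)\ge m^{\frac18\sqrt{n/D}}. \tag{3}$$

The proof rests on a combinatorial lemma. Put $k=n/2$ and $\tau=\sqrt{nD}$, so that $L=4\tau^2$.

A *letter* is a pair $(a,b)$ with

$$a\in\{0,\dots,L-1\}^{g},\qquad b\in\{0,\dots,L-1\}^{2Dg}.$$

We regard $a$ as a vector and $b$ as a string of digits. Let $[b]$ be the integer with these digits in base $L$, the most significant digit first. A *word* is a sequence $\alpha=((a_i,b_i))_{i=1}^k$ of letters. The *first index* of a non-zero vector is the smallest index in its support.

**Definition 3.** Let $\alpha\neq\alpha'$ be words, and let $U$ be the set of positions at which they differ. We write $\alpha\to\alpha'$ if $[b_i]<[b_i']$ whenever $i$ is the first index of a non-zero real vector $(\lambda_j)_{j\in U}$ satisfying

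$$\sum_{j\in U}\lambda_j(a_j'-a_j)=0. \tag{4}$$

**Lemma 4.** A family $\mathscr F$ of words containing no pair $\alpha\to\alpha'$ comprises at most the fraction $N^{-\tau/2}$ of all words.

Proof. We may assume $\mathscr F\neq\emptyset$. A *box* $B$ is a set of words specified by the following data:

- a set $U\subset\{1,\dots,k\}$ of free positions;
- the whole letter at each position outside $U$;
- an initial segment of $b_i$, possibly empty or complete, for each $i\in U$.

Let $\phi$ be the total number of digits of $b_1,\dots,b_k$ that the box prescribes.

For non-empty $\mathscr G\subset\mathscr F\cap B$, let $\Lambda$ be the space of vectors $(\lambda_i)_{i\in U}$ for which $\sum\lambda_ia_i$ is constant on $\mathscr G$. Put $d=\dim\Lambda$ and

$$\Psi(B,\mathscr G)=\frac{|\mathscr G|}{|B|}\,N^{d/2}\,L^{-\phi/(2\tau)}.$$

Choose a pair maximizing $\Psi$ and, among such pairs, one with $|U|$ minimal. The maximum is at least the fraction of words lying in $\mathscr F$. It therefore suffices to prove $\Psi\le N^{-\tau/2}$.

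Let $I$ be the set of first indices of non-zero vectors of $\Lambda$. An echelon basis of $\Lambda$ shows that $|I|=d$. It also shows that, on $\mathscr G$, the vectors $a_i$ with $i\in I$ are determined by the other $a_i$. Hence $|\mathscr G|/|B|\le N^{-d}$, which settles the case $d>\tau$.

If $U=\emptyset$, then $d=0$ and $\phi=2Dgk=\tau^2g$, so $\Psi=N^{-\tau/2}$. We show that the remaining case, $U\neq\emptyset$ and $d\le\tau$, is impossible. The choice of $(B,\mathscr G)$ has three consequences.

a) *No $b_i$ with $i\in U$ is completely prescribed.* Otherwise, fix $a_i$ at its most frequent value in $\mathscr G$ and remove $i$ from $U$. The number $\phi$ is unchanged, and the new space contains the image of $\Lambda$ under deletion of coordinate $i$.

If $e_i\notin\Lambda$, this deletion is injective on $\Lambda$, so neither $d$ nor $|\mathscr G|/|B|$ decreases. If $e_i\in\Lambda$, then $a_i$ was already constant, so $|\mathscr G|/|B|$ is multiplied by $N$ and $d$ drops by at most one. In both cases $\Psi$ does not decrease, contrary to the minimality of $|U|$.

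b) *If $\lambda\notin\Lambda$, each value of $\sum_{i\in U}\lambda_ia_i$ occurs on at most the fraction $N^{-1/2}$ of $\mathscr G$.* This follows from maximality, since restriction to one value raises $d$.

c) *Let $y(\alpha)\in\{0,\dots,L-1\}^I$ consist of the first unprescribed digits of the $b_i$, $i\in I$. Each value of $y$ occurs on at most the fraction $L^{-d+1/2}$ of $\mathscr G$.* These digits exist by a). Prescribing them divides $|B|$ by $L^d$, raises $\phi$ by $d\le\tau$, and does not lower $\dim\Lambda$. Maximality gives the bound.

Now draw $\alpha,\alpha'$ independently and uniformly from $\mathscr G$. Suppose first that $d\ge1$. The range of $y$ has at most $dL^{d-1}$ classes modulo integer multiples of $\mathbf 1$, because each class contains a point of $\{0,\dots,L-1\}^I$ with a zero coordinate. By the Cauchy–Schwarz inequality, $y(\alpha)$ and $y(\alpha')$ lie in one class with probability at least

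$$\frac1{dL^{d-1}}\ge4\tau L^{-d}.$$

By c), they are equal with probability at most $2\tau L^{-d}$. Symmetry gives

$$P\{[b_i]<[b'_i]\ \text{ for all } i\in I\}\ge\tau L^{-d}\ge L^{-k}. \tag{5}$$

For $d=0$ the event in (5) is certain, so the lower bound $L^{-k}$ holds in that case too.

Consider equation (4) for the free set $U$. Its solution space contains $\Lambda$. By Cramer's rule, it has a basis of integer vectors with entries at most $k!L^k$ in absolute value. There are at most $(2k!L^k+1)^k\le L^{2k^2}$ such vectors. By b), each of them that lies outside $\Lambda$ solves (4) with probability at most $N^{-1/2}$. Since $g\ge8k^2$, the solution space differs from $\Lambda$ with probability at most

$$L^{2k^2-g/2}\le L^{-2k^2}<L^{-k}.$$

Hence some pair belongs to the event in (5) and has solution space exactly $\Lambda$. These two words differ at every $i\in U$: if $a_i=a_i'$, then $e_i\in\Lambda$, so $i\in I$ and $b_i\ne b_i'$. They agree outside $U$. Thus $\alpha\to\alpha'$, a contradiction. □

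Proof of Theorem 1. We shall assign a basis to every word so that no branch follows the bases of both members of a pair $\alpha\to\alpha'$. The parameters $\theta,\Pi,\delta,R$ below are chosen in this order, and all of them can be taken rational.

*Separation of words.* For $\theta>0$, put

$$q_i(a,b)=(a,\theta^i[b])\in E_{g+1}.$$

For a pair $\alpha\to\alpha'$ with difference set $U$, write $q_i=q_i(a_i,b_i)$ and $q_i'=q_i(a_i',b_i')$.

The non-negative solutions of (4) form a finitely generated cone. By Definition 3, each of its non-zero generators satisfies

$$\sum_{i\in U}\lambda_i\theta^i\big([b_i']-[b_i]\big)>0$$

when $\theta$ is small. There are finitely many pairs, so we can fix one $\theta$ that serves for all of them. Then $0\notin\operatorname{conv}\{q_i'-q_i\mid i\in U\}$. Hence each pair has a vector $\zeta$ with

$$\langle\zeta,q_i'-q_i\rangle>0,\qquad i\in U.$$

Choose a $k\times(g+1)$ matrix $\Pi$ such that, for every pair, the submatrix with rows in $U$ is injective on $\operatorname{span}\{q_i'-q_i\mid i\in U\}$. This span has dimension at most $|U|$, so each of these finitely many conditions holds on a dense open set of matrices.

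On the span, the functional $\langle\zeta,\cdot\rangle$ is then a combination of the rows of $\Pi$ indexed by $U$. Thus each pair has a vector $u\in E_k$ with

$$u_i=0\quad(i\notin U),\qquad\langle u,\Pi(q_i'-q_i)\rangle>0\quad(i\in U). \tag{6}$$

*The matrix.* For each $i$, each letter $(a,b)$ and each sign, form the vector

$$\big(e_i,\ \Pi q_i(a,b)\pm\delta e_i\big)\in E_k\times E_k=E_n. \tag{7}$$

This gives $2kN^{2D+1}=m$ vectors. For a word $\alpha$, let $\beta(\alpha)$ consist of the indices of the two vectors (7) belonging to $i$ and $(a_i,b_i)$, for $i=1,\dots,k$. These $n$ vectors span $E_n$: the differences within pairs span the second factor, and the first components span the first.

For $\alpha\to\alpha'$, take $u$ from (6) and put

$$\eta=(t,u),\qquad t_i=-\tfrac12\langle u,\Pi(q_i+q_i')\rangle.$$

The inner products of $\eta$ with the vectors of $\beta(\alpha)$ and of $\beta(\alpha')$ at position $i$ are, respectively,

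$$-\tfrac12\langle u,\Pi(q_i'-q_i)\rangle\pm\delta u_i\qquad\text{and}\qquad\tfrac12\langle u,\Pi(q_i'-q_i)\rangle\pm\delta u_i.$$

They vanish for $i\notin U$. Fix $\delta>0$ so small that, for every pair and every $i\in U$, the former are negative and the latter positive. This is the sign pattern required in part 3 of Lemma 1.

Finally, add $R\mathbf 1$ to each vector (7), with $R>0$ large enough to make all entries positive. The results are the rows of $A$. The first $k$ coordinates of (7) sum to one, so this addition is effected by a linear map with determinant $1+Rk$. It therefore preserves the bases and the existence of the vectors $\eta$.

*The lower bound.* By Lemma 1, the words whose bases are followed by one given branch contain no pair $\alpha\to\alpha'$. Lemmas 2 and 4 now give $T(A)\ge N^{\tau/2}$. Since $m\le N^{2D+2}\le N^{4D}$, we obtain $T(A)\ge m^{\tau/(8D)}$. This is the second inequality in (3).

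*The upper bound.* The normals fall into $2n$ types: the $n$ pairs $(i,\pm)$ and the $n$ non-negativity constraints. Give a row of $A$ the label $(a,e)\in E_{g+2n}$, where $e$ is the unit vector of its type, and the number $h=\theta^i[b]$. Give a non-negativity constraint the label $(0,e)$ and the number $h=0$.

Each normal is a sum of a vector depending only on its type, a fixed linear function of $a$, and $h\,(0,\Pi e_{g+1})$. So (2) holds with $p=(0,\Pi e_{g+1})$.

For $l<D$ we have $2^l<n$, so Lemma 3 applies with $S=(nL)^gn^{2n}$. From $nL\le L^2/4$ and $g\ge2n^2$ we get

$$2S\le2\cdot4^{-g}n^{2n}N^2\le N^2.$$

Therefore

$$V(A)\le2(m+n)N^{2D}\le4mN^{2D}\le m^2.$$

Multiplying $A$ by a common denominator makes it integral and changes neither $V$ nor $T$. □

**Corollary 1.** For every $\gamma>0$ there is a fixed $n$ such that $T(A)/V(A)^\gamma$ is unbounded over the matrices with $n$ columns satisfying (i). There is also a sequence of matrices satisfying (i), with $n\to\infty$ and $V(A)\to\infty$, for which

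$$\ln T(A)\ge\kappa\,\frac{(\ln V(A))^{5/4}}{\ln\ln V(A)},$$

where $\kappa>0$ is an absolute constant.

Proof. For the first assertion, choose an even $n$ with $\sqrt{n/D}>16\gamma$ and let $g\to\infty$.

For the second, take $g=2n^2$, so that $\ln m$ has the exact order $n^2\ln^2n$. By (3),

$$\ln V(A)=O(n^2\ln^2n),\qquad\ln T(A)=\Omega(n^{5/2}\ln^{3/2}n).$$

Also $V(A)\ge n+1$, since $X(z)$ is full-dimensional for $z>0$. The assertion follows because $t^{5/4}/\ln t$ increases for large $t$. □

**Remark 1.** The sets $Z_\beta$ are the interiors of the full-dimensional simplicial cones spanned by columns of $(A,I)$. For the matrices of Theorem 1, no point lies in more than $m^2$ of them. Yet the proof shows that $m^{\frac18\sqrt{n/D}}$ colours are needed if overlapping cones must get different colours. The obstruction thus arises already at non-degenerate extreme points.

## 4. BRANCHES GIVEN BY LINEAR OBJECTIVES

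Parametric linear programming produces a branch by fixing an objective. For such branches we can find the exact worst-case order. We begin with upper bounds.

**Theorem 2.** If $n\ge2$ and (i) holds, then

$$K(A)\le2\sum_{l\le n/2}\binom{m+n}{l},\qquad K(A)\le2\big(V(A)+1\big)^{\lfloor n/2\rfloor},\qquad K(A)\le e^{3\sqrt{V(A)}}.$$

Proof. Choose a vector $c_0$ whose coordinates in every basis are non-zero. Given $\beta$, one of the vectors $\pm c_0$ has its negative coordinates on a set $F\subset\beta$ with $|F|\le n/2$. For that sign and all large $R$,

$$\pm c_0+R\sum_{j\in F}w_j\in C_\beta.$$

One $R$ serves for all bases, so Lemma 2 gives the first bound.

Deleting zero rows and keeping one row from each class of proportional rows does not change the family of sets (1). We may therefore assume that the rows are non-zero and have distinct directions. Put $z_j=\langle w_j,\mathbf 1\rangle+\|w_j\|$ for $j\le m$. All $m+n$ constraint hyperplanes then touch the unit ball centred at $\mathbf 1$ in distinct points. After a small generic change of $z$, the set $X(z)$ is a simple polytope with $m+n$ facets.

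Barnette's theorem [1] states that a simple $n$-polytope with $f$ facets has at least $(n-1)f-(n+1)(n-2)$ vertices. Hence $V(A)\ge(n-1)m+2$. In particular, $m+n\le V(A)$ and $mn\le2V(A)$.

The second bound now follows from the first. For the third, we use $\ln(1+t)\le\sqrt t$ to get

$$K(A)\le\binom{m+n}{n}\le\Big(1+\frac mn\Big)^n\Big(1+\frac nm\Big)^m\le e^{2\sqrt{mn}}\le e^{3\sqrt{V(A)}}.\qquad\square$$

For even $n\le m$, the first bound is at most $2(4em/n)^{n/2}$. The next theorem attains this, up to a factor $2^{O(n)}$, with polytopes that have very few extreme points.

**Theorem 3.** Let $n=2k\ge2$ and $m=nM$, where $M\ge3$ is an integer. There is an $m\times n$ matrix $A$ with positive real entries such that

$$V(A)\le4n^3m,\qquad K(A)\ge\Big(\frac m{2n}\Big)^{n/2}.$$

For the proof we need one more lemma.

**Lemma 5.** There are $M$-element sets $H_1,\dots,H_k$ of real numbers with the following property. If $Y\subset H_1\times\dots\times H_k$ and $|Y|>2^k$, then some unit vector $e_i$ is a linear combination of differences of points of $Y$, and the absolute values of the coefficients sum to at most one.

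Proof. Start with $kM$ numbers that are algebraically independent over the rationals. Suppose that $\operatorname{span}(Y-Y)$ contains no $e_i$. Its orthogonal complement then lies in no coordinate hyperplane, so it contains a vector $\nu$ with all coordinates non-zero. Put $y_{i,h}=\nu_ih$ for $h\in H_i$.

Represent each point of $Y$ by its zero-one incidence vector in $E_{kM}$. An affine space of dimension $d$ contains at most $2^d$ zero-one vectors, since it projects injectively onto some $d$ coordinates. Our incidence vectors therefore have affine dimension at least $k+1$.

They all have the same inner product with $y$. So $y$ satisfies $k+1$ independent homogeneous linear equations with rational coefficients. The field generated by $y$ and $\nu$ thus has transcendence degree at most $(kM-k-1)+k<kM$. But it contains all the numbers $h=y_{i,h}/\nu_i$, a contradiction.

Hence each $Y$ yields a representation of some $e_i$. There are finitely many $Y$, so multiplying all the numbers by one large constant makes the coefficients as small as required. □

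Proof of Theorem 3. Index the variables by $j=(i,\pm)$, $i\le k$, and put

$$\sigma(x)=\sum_i(x_{i+}+x_{i-}),\qquad s(x)=\sum_i(x_{i+}-x_{i-}).$$

Take the sets of Lemma 5 and a number $R>1+\max\{|h|\mid h\in\bigcup_iH_i\}$. Let $Ax\le z$ be the system

$$R\sigma(x)+hs(x)-x_j\le z_{j,h},\qquad j=(i,\pm),\quad h\in H_i. \tag{8}$$

It has $m$ rows, and all its coefficients are positive.

*The lower bound.* For $h\in H_1\times\dots\times H_k$, let $\beta(h)$ consist of the rows $((i,\pm),h_i)$, $i\le k$. Suppose these rows annihilate $x$. Then $x_{i+}=x_{i-}$, so $s=0$. Summation gives $\sigma=nR\sigma$, so $\sigma=0$ and $x=0$. Thus $\beta(h)$ is a basis.

Let $c\in C_{\beta(h)}$ have coefficients $\lambda_{i\pm}>0$. Put $\nu_i=\lambda_{i+}+\lambda_{i-}$ and $|\nu|=\sum_i\nu_i$. Then

$$c_{i\pm}=R|\nu|\pm\langle\nu,h\rangle-\lambda_{i\pm}.$$

It follows that $\sum_jc_j=(nR-1)|\nu|$ and $\nu_i=2R|\nu|-c_{i+}-c_{i-}$. Hence $\nu$ depends on $c$ alone. Moreover,

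$$\big|2\langle\nu,h\rangle-(c_{i+}-c_{i-})\big|=|\lambda_{i+}-\lambda_{i-}|<\nu_i.$$

If also $c\in C_{\beta(h')}$, we obtain $|\langle\nu,h-h'\rangle|<\nu_i$ for every $i$.

Suppose $c$ lay in more than $2^k$ of the cones $C_{\beta(h)}$. Taking the inner product of $\nu$ with the representation of $e_i$ from Lemma 5 would give $\nu_i<\nu_i$. So each $c$ lies in at most $2^k$ of these $M^k$ cones, and Lemma 2 gives $K(A)\ge(M/2)^k$.

*The upper bound.* Fix $z$, and for $j=(i,\pm)$ put

$$\psi_j(s)=\max_{h\in H_i}(hs-z_{j,h}),\qquad f_j(\sigma,s)=\max\{0,R\sigma+\psi_j(s)\}.$$

By (8), the set $X(z)$ is given by the inequalities $x_j\ge f_j(\sigma(x),s(x))$.

The breakpoints of the $\psi_j$ cut the $(\sigma,s)$-plane into at most $m$ strips. Each strip is crossed by at most $n$ lines $R\sigma+\psi_j(s)=0$. These cut it into closed convex cells, on each of which all the $f_j$ are affine. If $t$ pairs of distinct lines cross inside the strip, it has at most $n+1+t$ cells. Together these have at most $2(n+2t)+2(n+1)$ sides.

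A difference $\psi_j-\psi_{j'}$ has fewer than $2M$ affine pieces, so the numbers $t$ sum to at most $2M\binom n2\le nm$. Consequently,

$$\sum_{\text{cells }\Gamma}\big(\text{number of sides of }\Gamma+2\big)\le m(6n+4)+6nm\le14nm. \tag{9}$$

For a cell $\Gamma$, let $\Gamma'$ be its intersection with the two half-planes

$$\sum_if_{i+}(\sigma,s)\le\frac{\sigma+s}2,\qquad\sum_if_{i-}(\sigma,s)\le\frac{\sigma-s}2.$$

By (9), the sets $\Gamma'$ have at most $14nm$ extreme points in total.

Select one index of each sign. For $(\sigma,s)\in\Gamma'$, put $x_j=f_j(\sigma,s)$ at the other indices. Determine the two selected coordinates from $\sum_ix_{i\pm}=(\sigma\pm s)/2$. This defines an injective affine map of $\Gamma'$ into $X(z)$.

An extreme point $x$ has $x_j>f_j$ for at most one index of each sign. Otherwise we could move a small amount in either direction between two such coordinates without changing $\sigma$ or $s$. So $x$ lies in the image of one of the maps just defined, and it must be the image of an extreme point of $\Gamma'$. There are $k^2$ selections, and hence

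$$V(A)\le14k^2nm\le4n^3m.\qquad\square$$

**Corollary 2.** For fixed even $n$, the smallest exponent $\gamma$ such that $K(A)=O(V(A)^\gamma)$ under (i) is $n/2$. Further, for every even $n$ there is a positive $4n\times n$ matrix with $V(A)\le16n^4$ and $K(A)\ge2^{n/2}$.

Proof. For the first assertion, combine Theorem 2 with Theorem 3 as $M\to\infty$. For the second, take $M=4$. □

## 5. STABLE DECISION RULES

Let $\xi$ be uniformly distributed on $[0,1]^m$. Let $c$ be independent of $\xi$, with an everywhere positive density on $E_n$. After observing both, we wish to solve

$$\max\{\langle c,x\rangle\mid x\in X(\xi)\}. \tag{10}$$

A *basic rule* is a Borel map $v$ assigning an extreme point of $X(z)$ to each $z\in E_m^+$. In analogy with [9, Theorem 1], call it *stable* if, for all random vectors in $E_m^+$, convergence $\zeta_r\to\zeta$ in probability implies $v(\zeta_r)\to v(\zeta)$ in probability. Call a list of basic rules *sufficient* if, almost surely, one of their values at $\xi$ solves (10).

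**Corollary 3.** Under (i), there is a sufficient list of $V(A)$ basic rules. The shortest sufficient list of stable basic rules has exactly $T(A)$ members.

Proof. For the first assertion, order the extreme points of each $X(z)$ lexicographically and repeat the last one as needed. The resulting rules are Borel, because they select among the finitely many linear functions $x_\beta(z)$ by linear comparisons.

A rule is stable if and only if it is continuous. One direction is the continuous mapping theorem, and the other follows by taking deterministic $\zeta_r$. So the stable basic rules are the branches, and $T(A)$ of them suffice.

Conversely, for every basis $\beta$, the event $\{\xi\in Z_\beta,\ c\in C_\beta\}$ has positive probability. On this event $x_\beta(\xi)$ is the only solution of (10). By Lemma 1, a sufficient list of branches must therefore follow every basis. Lemma 2 completes the proof. □

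For the matrices of Theorem 1, the demand for stability thus raises the length of the list from at most $m^2$ to at least $m^{\frac18\sqrt{n/\lceil\log_2n\rceil}}$.

We close with the limits of these results. They concern exact extreme points, and the examples may have large entries. They give no lower bound for approximately optimal rules, or for continuous rules that are allowed to leave the set of extreme points. The worst-case order of $T$ also remains open. For fixed even $n$, its exponent in terms of $V$ lies between $\frac1{16}\sqrt{n/\lceil\log_2n\rceil}$ and $n/2$. For unrestricted $n$, our examples reach $\exp\big((\ln V)^{5/4-o(1)}\big)$, while our upper bound is $\exp(3\sqrt V)$.
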